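\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Tc{\mathcal{T}}
\def\Bc{\mathcal{B}}
\def\Rc{\mathcal{R}}
\def\Lc{\mathcal{L}}
\def\Hc{\mathcal{H}}
\def\Mc{\mathcal{M}}
\def\Ec{\mathcal{E}}
\def\ed{\mathrm{d}}
\def\Id{\mathrm{Id}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\inter}{int}

\begin{document}

\title{Optimal transport with two-point finite volumes on general meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two-point finite volume discretizations of the Benamou--Brenier problem are known to converge under an isotropy condition, which acute planar triangulations satisfy. We show that in dimension $d\ge3$ the usual scheme is inconsistent on every quasi-uniform sequence of simplicial meshes whose cell centers are interior circumcenters. We then prove that nested meshes, introduced by Natale and Todeschi to damp oscillations, remove the obstruction: every conforming polytopal mesh has an orthogonal refinement for which the nested scheme is exactly isotropic. The refinement ratio is bounded for quasi-uniform simplicial meshes. If the orthogonal mesh is prescribed instead, it is enough to reconstruct the density by its minimum over a sufficiently wide stencil of bounded size, whereas no uniformly differentiable reconstruction with bounded stencil works on all meshes. On a convex polytope, with quasi-uniform density cells of size $h$ and a time step $O(h)$, both schemes approximate the squared Wasserstein distance between arbitrary probability measures with error $O(h^{2/3})$. For the second scheme the density converges strongly in $L^1$, provided the initial measure is absolutely continuous and no mass is at rest.
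\end{abstract}

\maketitle

\section{Introduction}

Finite volumes with Two-Point Flux Approximation (TPFA) give a particularly simple discretization of dynamical optimal transport. There is one flux per face, mass is conserved cell by cell, and the kinetic energy is a diagonal quadratic form in the fluxes. This simplicity comes with a geometric restriction. The orthogonality of the mesh, which is enough for diffusion equations, does not guarantee that the discrete transport cost has the right limit, because the minimizer can store its mass in the cells where moving is cheapest.

In this work we remove this restriction, in any dimension, without changing the form of the discrete problem and without adding a regularizing term. We do so in two ways: by choosing the mesh which carries the potential, or by choosing the reconstruction of the density on the faces. We also show that some modification of this kind is necessary.

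\subsection{Dynamical formulation}

Let $\Omega\subset\R^d$, $d\geq2$, be a compact convex polytope with nonempty interior and diameter $D$. For two probability measures $\mu_0,\mu_1$ on $\Omega$, the formula of Benamou and Brenier \cite{BB} reads
\begin{equation}\label{eq:BB}
\frac{W_2^2(\mu_0,\mu_1)}{2}=\inf\left\{\int_0^1\!\!\int_\Omega\frac{|F|^2}{2\rho}\ :\ \partial_t\rho+\Div F=0,\ \rho(0)=\mu_0,\ \rho(1)=\mu_1\right\},
\end{equation}
with no flux through $\partial\Omega$. If $(X_0,X_1)$ is an optimal coupling, the laws $\mu_t$ of $X_t=(1-t)X_0+tX_1$ form a minimizer. When $\mu_0$ is absolutely continuous, the optimal coupling is unique, $X_1=T(X_0)$ for the Brenier map $T$, and $\mu_t$ is absolutely continuous for $t<1$. We refer to \cite{San} for these facts.

\subsection{Discretization}

The TPFA version of \eqref{eq:BB} is a transport problem on a graph, whose time discretization was studied in \cite{ERSS}. Gladbach, Kopfer and Maas \cite{GKM} proved that it converges to $W_2$ on asymptotically isotropic meshes, and that isotropy is essentially necessary when the density on a face is a smooth mean of the two adjacent values. They pointed out that this necessity result does not cover the minimum of the two values. On periodic meshes the limit is identified in \cite{GKMP}, and whether it equals $W_2$ again depends on the geometry. Under isotropy, Lavenant \cite{Lav} obtained weak convergence of the fully discrete solutions for arbitrary data. Finite elements \cite{Lav,NTfe} need no isotropy, but they give up the two-point structure. For arbitrary measures, Ishida and Lavenant \cite{IL} proved the rate $h^{1/2}$ for the cost of a monotone scheme on periodic Cartesian grids.

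We build on the scheme of Natale and Todeschi \cite{NT}, in which the density lives on a coarse mesh, and the flux and the potential on a finer one. The second mesh was introduced to damp oscillations of the density. They proved error estimates for the cost and the potential, for smooth positive solutions and an asymptotically isotropic fine mesh, and left open the strong convergence of the density. Their nested meshes are built from acute triangles. In the plane, choosing circumcenters as cell centers gives isotropy automatically. The underlying identity does not extend to general tetrahedra, as is known from mass lumping for mixed finite elements \cite{BMO}, and the three-dimensional computations of \cite{FTNB} use Cartesian grids.

\subsection{Main results}

The statements about convergence below assume that the coarse meshes are quasi-uniform of size $h$ and that the time step is $O(h)$. No regularity is required of the fine mesh.

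\begin{enumerate}
\item \emph{Nested meshes restore isotropy.} Every conforming mesh of convex polytopes has an orthogonal refinement for which the nested scheme is exactly isotropic (theorem \ref{th:general}). The coarse mesh need not be orthogonal or Delaunay. For quasi-uniform simplicial meshes, the number of fine cells per coarse cell is bounded. For well-centered meshes the refinement is explicit and comes from a quadrature rule, and four cells suffice for a circumcentric well-centered tetrahedron (theorem \ref{th:lobatto}).

\item \emph{One local reconstruction works on all orthogonal meshes.} It is the minimum of the density over the cells within distance $Mh$ of the face, where $M$ depends only on $\Omega$. For this scheme, and for those of point (1), the squared distance between arbitrary probability measures is computed with error $O(h^{2/3})$ (theorem \ref{th:action}).

\item \emph{The density converges strongly.} With the reconstruction of point (2), and for any absolutely continuous $\mu_0$, the discrete density converges in $L^1_{loc}$ of the region where the velocity is nonzero. It converges in $L^1$ if no mass is at rest (theorem \ref{th:density}).

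\item \emph{The standard choices fail.} For $d\geq3$, the single-mesh scheme is inconsistent on every quasi-uniform sequence of simplicial meshes with interior circumcenters as cell centers. So is the direct extension to tetrahedra of the subdivision in \cite{NT} (theorem \ref{th:simplices}). Moreover, there is a sequence of orthogonal meshes on which every uniformly differentiable reconstruction with bounded stencil is inconsistent (theorem \ref{th:nogo}).
\end{enumerate}

\subsection{Structure of the paper}

Section \ref{sec:scheme} defines the schemes. The isotropic refinements are constructed in section \ref{sec:nested}. Section \ref{sec:conv} contains the convergence results and section \ref{sec:fail} the negative ones.

\section{Finite volume discretization}\label{sec:scheme}

\subsection{The discretization of $\Omega$}

A mesh is a finite family of convex polytopes with disjoint nonempty interiors whose union is $\Omega$. It is conforming if any two intersecting cells meet along a common face. We consider a coarse mesh $\Tc'$ and a fine mesh $\Tc$, possibly equal, such that each $K\in\Tc$ lies in a cell $K'\in\Tc'$. We denote by $h$ the largest diameter of a \emph{coarse} cell, and by $\Sigma$ the set of $(d-1)$-dimensional interfaces $\sigma=K|L$ between fine cells. Each interface is given a unit normal $n_\sigma$, pointing from $K$ to $L$. Volumes and areas are denoted by $m_K$, $m_{K'}$ and $m_\sigma$.

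The pair $(\Tc',\Tc)$ is \emph{admissible} if each fine cell has a center $x_K\in K'$ and
\[
x_L-x_K=d_\sigma n_\sigma,\qquad d_\sigma>0,\qquad\text{for all }\sigma=K|L .
\]
We write $\xi(x)=x_K$ for $x\in\inter K$, so that $|x-\xi(x)|\le h$.

Let $\sigma$ be an interface or a boundary face of a fine cell $K\subset K'$. We set $d_{K',\sigma}=d_\sigma$ if $\sigma$ separates two fine cells of $K'$. If $\sigma\subset\partial K'$, then $d_{K',\sigma}$ is the distance from $x_K$ to the hyperplane of $\sigma$. In all other cases $d_{K',\sigma}=0$. Thus $\sum_{K'}d_{K',\sigma}=d_\sigma$ for $\sigma\in\Sigma$. We define
\[
S_{K'}=\sum_{\sigma\subset K'}m_\sigma d_{K',\sigma}\,n_\sigma\otimes n_\sigma ,
\]
where faces on $\partial\Omega$ are included. The pair is \emph{isotropic} if $S_{K'}=m_{K'}\Id$ for all $K'\in\Tc'$. For $\Tc=\Tc'$ this is the exact form of the condition in \cite{GKM,NT}. For nested meshes it is much weaker, since nothing is asked of the individual fine cells.

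The divergence theorem gives $m_K\Id=\int_{\partial K}(x-x_K)\otimes n$. Summing over $K\subset K'$,
\begin{equation}\label{eq:defect}
m_{K'}\Id=S_{K'}+\int_{\partial K'}(x-\xi)_{\mathrm{tan}}\otimes n ,
\end{equation}
where the subscript denotes the component tangent to $\partial K'$. In particular $\tr S_{K'}=d\,m_{K'}$.

\begin{lemma}\label{lem:faces}
For any admissible pair, any $f\geq0$ and any Lipschitz matrix field $A$,
\begin{gather}
\sum_{\sigma\in\Sigma}d_\sigma\int_\sigma f\le d\sum_{K'}m_{K'}\sup_{K'}f,\label{eq:mass}\\
\Big|\sum_{\sigma\in\Sigma}d_\sigma\int_\sigma n_\sigma\cdot An_\sigma-\int_\Omega\tr A\Big|\le Ch\int_\Omega(|A|+|\nabla A|),\label{eq:average}
\end{gather}
where $C$ depends only on $\Omega$.
\end{lemma}

\begin{proof}
The first bound follows from $\tr S_{K'}=d\,m_{K'}$. Integrating by parts on each fine cell,
\[
\sum_{\sigma\in\Sigma} d_\sigma\int_\sigma n_\sigma\cdot An_\sigma+\int_{\partial\Omega}(x-\xi)\cdot An=\int_\Omega\big(\tr A+(x-\xi)\cdot\Div A\big).
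\]
The trace inequality in $W^{1,1}(\Omega)$ then gives \eqref{eq:average}.
\end{proof}

\subsection{Reconstruction operators}

A discrete density is a probability density which is constant on each coarse cell. We denote by $\Pi'$ the operator of averaging on coarse cells. To apply it to measures, we assign each point of an interface to one adjacent cell in a measurable way.

A \emph{reconstruction of range $M$} assigns to each $\sigma\in\Sigma$ a continuous, concave, positively $1$-homogeneous function $\Rc_\sigma\rho$ of the values $\rho_{K'}\geq0$ with $\dist(K',\sigma)\le Mh$. We require it to lie between the smallest and the largest of these values. The examples of \cite{NT} are the linear mean and the harmonic mean,
\[
\Lc_\sigma\rho=\sum_{K'}\frac{d_{K',\sigma}}{d_\sigma}\rho_{K'},\qquad
\Hc_\sigma\rho=\Big(\sum_{K'}\frac{d_{K',\sigma}}{d_\sigma}\rho_{K'}^{-1}\Big)^{-1}.
\]
We add the \emph{minimal reconstruction}
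\[
\Mc_\sigma\rho=\min\{\rho_{K'}:\dist(K',\sigma)\le Mh\}.
\]
All three are bounded by $\Lc_\sigma\rho$. For a discrete density they therefore satisfy
\begin{equation}\label{eq:totalR}
\sum_{\sigma\in\Sigma}m_\sigma d_\sigma\Rc_\sigma\rho\le d .
\end{equation}

\subsection{Discrete problem}

Let $\tau=1/(N+1)$, $t^k=k\tau$ and $I_k=(t^{k-1},t^k)$. The unknowns are discrete densities $(\rho^k)_{k=0}^{N+1}$ and fluxes $(F^k)_{k=1}^{N+1}$, with $F_\sigma^k=F^k_{K,\sigma}=-F^k_{L,\sigma}$ for $\sigma=K|L$. They are subject to
\begin{equation}\label{eq:cont}
m_K\frac{\rho^k_{K'}-\rho^{k-1}_{K'}}{\tau}+\sum_{\sigma\in\Sigma,\ \sigma\subset\partial K}m_\sigma F^k_{K,\sigma}=0\quad(K\in\Tc),\qquad\rho^0=\Pi'\mu_0,\quad\rho^{N+1}=\Pi'\mu_1 .
\end{equation}
Following \cite{NT}, we set $\bar\rho^k=(\rho^k+\rho^{k-1})/2$ and
\begin{equation}\label{eq:problem}
\frac{W_h^2(\mu_0,\mu_1)}2=\min_{\eqref{eq:cont}}\Bc_h(\rho,F),\qquad
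\Bc_h(\rho,F)=\sum_{k=1}^{N+1}\tau\sum_{\sigma\in\Sigma}m_\sigma d_\sigma\frac{(F_\sigma^k)^2}{2\Rc_\sigma\bar\rho^k}.
\end{equation}
Here $0/0=0$ and $F^2/0=+\infty$ for $F\ne0$. The problem is convex with compact sublevel sets, so the minimum is attained when it is finite.

Suppose that $\rho(t)$ is a Lipschitz curve of discrete densities with $\partial_t\rho+\Div J=0$, where $J$ is bounded, continuous in space, and zero on $\partial\Omega$. Then $\rho(t^k)$ and the means of $J\cdot n_\sigma$ over $I_k\times\sigma$ satisfy the balance law in \eqref{eq:cont}. We call them the \emph{samples} of $(\rho,J)$.

Conversely, given a solution of \eqref{eq:cont}, we denote by $\rho(t)$ the piecewise affine interpolation of the $\rho^k$, and we put $\bar\rho(t)=\bar\rho^k$, $F(t)=F^k$ on $I_k$. Write $\langle\rho,\chi\rangle=\sum_Km_K\rho_{K'}\chi(x_K)$ and $\nabla_\sigma\chi=(\chi(x_L)-\chi(x_K))/d_\sigma$. For every Lipschitz function $\chi(t,x)$,
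\begin{equation}\label{eq:weak}
\langle\rho(s),\chi(s)\rangle-\langle\rho(0),\chi(0)\rangle=\int_0^s\Big(\langle\rho,\partial_t\chi\rangle+\sum_\sigma m_\sigma d_\sigma F_\sigma\nabla_\sigma\chi\Big)\ed t .
\end{equation}

We say that $\Tc'$ is \emph{$\zeta$-regular} if each of its cells contains a ball of radius $\zeta h$. This is our notion of quasi-uniformity. A discretization is $\zeta$-regular if in addition the pair is admissible and $\tau\le h/\zeta$. A \emph{regular sequence} is a sequence of $\zeta$-regular discretizations, with $\zeta$ fixed and $h\to0$.

\section{Isotropic nested meshes}\label{sec:nested}

\subsection{Arbitrary coarse meshes}

The fine mesh will be a power diagram. To make it conform to $\Tc'$ we cover the faces by balls and place sites on all sides of each face, an idea familiar from conforming Voronoi meshing \cite{Voro}. The additional observation is that isotropy reduces to one scalar condition on each \emph{ridge}, that is, on each face of dimension $d-2$.

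Consider a finite family of convex polyhedra and a point $c$ of their union. We denote by $r(c)>0$ the distance from $c$ to those polyhedra and faces which do not contain it. In the open ball $B(c,r(c))$, the family coincides with the family of its tangent cones at $c$.

\begin{lemma}\label{lem:adapted}
Consider a finite family of convex polyhedral cones with disjoint nonempty interiors in a Euclidean space. There is a finite nonempty set $P$ with the following property: if $x$ is interior to one of the cones, every maximizer of $p\cdot x$ over $p\in P$ is interior to the same cone. We call such a set adapted.
\end{lemma}

\begin{proof}
We use induction on the dimension, with $P=\{0\}$ in dimension zero. If all the cones contain a common line, an adapted set for their sections by the orthogonal hyperplane is adapted to the cones themselves. In particular, for each unit vector $\omega$ in the union of the cones, the tangent cones at $\omega$ have an adapted set $P_\omega\subset\omega^\perp$.

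Cover the unit vectors of the union by finitely many balls $B(\omega,r_\omega/4)$, with $r_\omega\le\min(1,r(\omega))$. Let $P$ consist of the corresponding vectors
\[
p=\frac{\omega+\varepsilon q}{1-r_\omega^2/8},\qquad q\in P_\omega .
\]
For a unit vector $x$ we have $\omega\cdot x=1-|x-\omega|^2/2$. Hence, for small $\varepsilon$, we have $p\cdot x>1$ if $|x-\omega|\le r_\omega/4$, and $p\cdot x<1$ if $|x-\omega|\ge r_\omega$. We also require $\varepsilon|q|<r_\omega$.

Let $x$ be a unit vector interior to a cone $C$, and let $p$ be a maximizer. Then $p\cdot x>1$, so $x\in B(\omega,r_\omega)$. It follows that $\omega\in C$ and that $x$ is interior to the tangent cone of $C$ at $\omega$. Since $q$ maximizes $q\cdot x$ over $P_\omega$, it is interior to this tangent cone too. Therefore $\omega+\varepsilon q\in\inter C$.
\end{proof}

\begin{theorem}[Isotropic refinement]\label{th:general}
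For every conforming mesh $\Tc'$ of $\Omega$ there is a mesh $\Tc$ such that $(\Tc',\Tc)$ is admissible and isotropic. If $\Tc'$ is simplicial and $\zeta$-regular, one can arrange that each coarse cell contains at most $C(d,\zeta)$ fine cells.
\end{theorem}

\begin{proof}
\emph{Step 1: conforming power diagrams.} For $c\in\Omega$, let $P_c$ be adapted to the tangent cones of $\Tc'$ at $c$. Given $r\le r(c)$ and $w\le r^2/8$, rescale $P_c$ so that $|q|\le r/16$ for $q\in P_c$, and set
\[
v_{c,r,w}(x)=\min_{q\in P_c}\Big(\frac{|x-c|^2}2-q\cdot(x-c)-w\Big).
\]
This function is positive outside $B(c,r)$. For $w=r^2/8$, it is at least $-r^2/4$ everywhere and at most $-r^2/16$ on $B(c,r/4)$.

Let $v$ be a minimum of finitely many such functions, and suppose that $v<0$ on $\Omega$. Then $v$ is a minimum of paraboloids $|x-y|^2/2+\mathrm{const}$, with sites $y=c+q$. The fine cells are the subsets of $\Omega$ with nonempty interior on which one paraboloid realizes the minimum, and their centers are the sites. The difference of two paraboloids is affine, with gradient equal to the difference of the sites. Hence the cells are convex polytopes, $x_L-x_K$ is a positive multiple of $n_\sigma$, and $\nabla v=x-\xi$.

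Suppose that the site $c+q$ realizes the minimum at $x\in\inter K'$. Then $x\in B(c,r)$, because $v(x)<0$, and $q$ maximizes $q\cdot(x-c)$ over $P_c$. Thus $c+q\in\inter K'$. Each fine cell therefore lies in the coarse cell which contains its center, and the pair is admissible.

\emph{Step 2: a criterion for isotropy.} Suppose that $v$ has the same mean value $\bar v$ on all the ridges of $\Tc'$. For a facet $f$ of a coarse cell, the divergence theorem in $f$ gives
\[
\int_f(x-\xi)_{\mathrm{tan}}=\int_f\nabla_{\mathrm{tan}}v=\sum_{g\subset\partial f}n_{f,g}\int_gv=\bar v\sum_{g\subset\partial f}|g|\,n_{f,g}=0 .
\]
Here $n_{f,g}$ is the outer normal to $f$ along the ridge $g$, and $|g|=1$ if $d=2$. By \eqref{eq:defect}, the pair is isotropic.

\emph{Step 3: adjusting the means.} Let $c_g$ be the centroid of the ridge $g$, and set
\[
r_0=\min_gr(c_g),\qquad a=\frac{r_0^2}{16}\min_g\frac{|g\cap B(c_g,r_0/4)|}{|g|}>0 .
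\]
Cover $\Omega$ by finitely many balls $B(c_i,r_i/4)$, with $r_i\le r(c_i)$ and $r_i^2<4a$. The function $v_0=\min_iv_{c_i,r_i,r_i^2/8}$ satisfies $-a<v_0<0$ on $\Omega$. We take
\[
v=\min\Big(v_0,\ \min_gv_{c_g,r_0,w_g}\Big).
\]
The ball $B(c_g,r_0)$ meets no ridge other than $g$. Hence the mean of $v$ on $g$ depends only on $w_g$, and it does so continuously. It exceeds $-a$ when $w_g$ is very negative, and it is at most $-a$ when $w_g=r_0^2/8$. We choose each $w_g$ so that the mean equals $-a$. Steps 1 and 2 give the first assertion.

\emph{Step 4: the number of cells.} Let $\Tc'$ be simplicial and $\zeta$-regular. Its hat functions are $1/(\zeta h)$-Lipschitz on $\Omega$. On a face which does not contain $c$, one of the hat functions which are positive at $c$ vanishes. So $r(c)$ is at least $\zeta h$ times the smallest nonzero barycentric coordinate of $c$. In particular $a/h^2$ is bounded below in terms of $d$ and $\zeta$.

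Fix $\theta=\theta(d,\zeta)$ small, and let $x\in\Omega$. One of the intervals $[\theta^{j+1},\theta^j)$, $1\le j\le d+2$, contains no barycentric coordinate of $x$. Deleting the coordinates below $\theta^{j+1}$ and normalizing the others, we get a point $c$ with $|x-c|\le(d+1)\theta^{j+1}h$. The radius $r=\zeta\theta^jh$ then satisfies
\[
r\le r(c),\qquad r^2<4a,\qquad |x-c|\le r/8 .
\]
Applying this to the points of a maximal $\zeta\theta^{d+2}h/8$-separated subset of $\Omega$, we obtain a cover as in step 3 with a bounded number of centers in any ball of radius $2h$.

The same argument bounds the size of the adapted sets. Once their common lines are factored out, the families of cones met in the induction of lemma \ref{lem:adapted} are the projections, along a face $g$, of the tangent cones of the cells containing $g$. These cones are simplicial, with generators of length at most $h$. The coordinates with respect to the generators are the linear parts of the hat functions, and they are $1/(\zeta h)$-Lipschitz on the union of the cones, which is convex. Multiplying the coordinates of a unit vector by $h$ and deleting the small ones as above, we find covers in which all the radii $r_\omega$ are bounded below. Their cardinality is bounded, and the induction has at most $d$ levels. So $\#P_c\le C(d,\zeta)$, and each coarse cell contains a bounded number of sites.
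\end{proof}

\subsection{Well-centered coarse meshes}\label{ssec:well}

For the natural generalization of acute triangulations there is an explicit construction, in which moreover $x_K\in K$. A conforming mesh is \emph{well-centered} if each face $g$, of any dimension, has a point $c_g$ in its relative interior, with $c_{g'}-c_g$ orthogonal to $g$ whenever $g\subset g'$. It is \emph{circumcentric} if each $c_g$ is equidistant from the vertices of $g$.

For a flag of faces $g_0\subset\dots\subset g_d$ with $\dim g_k=k$, the vectors $a_k=c_{g_k}-c_{g_{k-1}}$ are mutually orthogonal. The map
\[
\Phi(y)=c_{g_0}+\sum_{k=1}^dy_ka_k,\qquad y\in\Delta=\{1\ge y_1\ge\dots\ge y_d\ge0\},
\]
parametrizes a simplex of the barycentric subdivision of $\Tc'$. Take a quadrature rule with nodes $0=z_0<\dots<z_n=1$ and positive weights $w_0,\dots,w_n$ of sum one, such that
\begin{equation}\label{eq:interlace}
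s_i:=w_0+\dots+w_{i-1}\in(z_{i-1},z_i),\qquad1\le i\le n .
\end{equation}
We define $\xi(\Phi(y))=\Phi(s_{i_1},\dots,s_{i_d})$ when $y_k\in(z_{i_k-1},z_{i_k})$ for all $k$. The fine cells are the closures of the level sets of $\xi$, and their centers are the values of $\xi$.

\begin{theorem}[Refinement by quadrature]\label{th:lobatto}
Let $\Tc'$ be well-centered. The pair just defined is admissible, and the following holds.
\begin{enumerate}
\item It is isotropic if the rule is exact on $[0,1]$ for polynomials of degree $d-1$. The Gauss--Lobatto rule with $n=\lceil d/2\rceil$ has this property and satisfies \eqref{eq:interlace}.
\item Let $d=3$, $n=1$, and let $\Tc'$ be circumcentric. Each coarse cell then has one fine cell per vertex $v$, with center $v+w_0(c_{K'}-v)$. If $S^0_{K'}$ is the tensor of the single mesh $\Tc'$ with centers $c_{K'}$, then
\begin{equation}\label{eq:third}
S_{K'}-m_{K'}\Id=\frac{3w_0-1}{2}\,\big(S^0_{K'}-m_{K'}\Id\big).
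\end{equation}
In particular the pair is isotropic for $w_0=1/3$.
\end{enumerate}
\end{theorem}

\begin{proof}
The field $\xi$ can only jump across four kinds of surfaces.
\begin{itemize}
\item Across $\{y_k=z_i\}$, $0<i<n$, it jumps by $w_ia_k$, and $a_k$ is normal to this surface.
\item The wall $\{y_k=y_{k+1}\}$ is shared with the flag which differs only in $g_k$. At its generic points $i_k=i_{k+1}$, so $\xi$ lies on the wall, where the two parametrizations agree. There is no jump.
\item The wall $\{y_d=0\}$ lies on a coarse facet. On each side, $\xi$ is a common point of the wall plus $w_0a_d$, and $a_d$ is a normal pointing to that side.
\item The wall $\{y_1=1\}$ is shared with the flag which differs only in $g_0$. On each side, $\xi$ is a common point of the wall plus $-w_na_1$, and $-a_1$ is a normal pointing to that side.
\end{itemize}
Thus $D\xi$ is a measure with values in the symmetric nonnegative matrices, and $\xi$ is the gradient of a convex piecewise affine function. Its level sets are convex polytopes, and their centers satisfy the orthogonality condition. Since $\xi$ maps $\inter K'$ into itself, the meshes are nested.

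Let $u_k=a_k/|a_k|$. The section $\Delta\cap\{y_k=z\}$ has measure
\[
V_k(z)=\frac{(1-z)^{k-1}z^{d-k}}{(k-1)!\,(d-k)!}.
\]
By the list above, a flag simplex of volume $m$ contributes to $S_{K'}$ the matrix
\begin{equation}\label{eq:flag}
d!\,m\sum_{k=1}^d\Big(\sum_{i=0}^nw_iV_k(z_i)\Big)u_k\otimes u_k .
\end{equation}
If the rule is exact in degree $d-1$, the inner sum is $\int_0^1V_k=1/d!$. Then \eqref{eq:flag} equals $m\,\Id$, which proves isotropy.

The Gauss--Lobatto rule is exact in degree $2n-1$. For this rule, \eqref{eq:interlace} is the Chebyshev--Markov--Stieltjes separation property, whose proof we recall. The function $\sum_{z_j\le y}w_j-y$ is orthogonal to polynomials of degree $2n-2$, so it changes sign at least $2n-1$ times. It can do so only at the $n-1$ interior nodes and once in each of the $n$ intervals. Hence it vanishes inside each interval.

In case (2), the matrix \eqref{eq:flag} is $3m(w_1u_1\otimes u_1+w_0u_3\otimes u_3)$. Let $U_k$ be the sum of $m\,u_k\otimes u_k$ over the flags of $K'$. Then $U_1+U_2+U_3=m_{K'}\Id$ and $S^0_{K'}=3U_3$. In a two-dimensional face $f$, the points $c_e$ are the midpoints of the edges, so the divergence theorem gives
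\[
\sum_{e\subset f}|e|\,|a_2|\,u_2\otimes u_2=|f|\,\Id_f .
\]
Rotating by a right angle in $f$, we get the same identity for $u_1$. Hence $U_1=U_2=(m_{K'}\Id-U_3)/2$, and \eqref{eq:third} follows from $w_1=1-w_0$.
\end{proof}

\begin{remark}
For acute triangles, the trapezoidal rule gives exactly the subdivision of \cite{NT}. For tetrahedra it gives four hexahedra with their circumcenters as centers. By \eqref{eq:third}, this divides the anisotropy by four without removing it. Moving each center from one half to one third of the way from the vertex to the circumcenter removes it completely.
\end{remark}

\section{Convergence to the continuous problem}\label{sec:conv}

Throughout this section the discretization is $\zeta$-regular and $h$ is small enough in terms of $\Omega$, $\zeta$ and $M$. Unless stated otherwise, the constants $c,C>0$ depend only on these three quantities. We treat two cases:
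\begin{itemize}
\item[(A)] the pair is isotropic, and $\Rc=\Lc$ or $\Rc=\Hc$;
\item[(B)] the pair is any admissible one, and $\Rc=\Mc$ with $M\ge M_0$.
\end{itemize}
The constant $M_0$ depends only on $\Omega$ and is fixed in lemma \ref{lem:Q}.

\subsection{Upper bound on the action}

The minimal reconstruction vanishes near empty cells, so the competitor must vary by a bounded factor over each stencil. We achieve this with an exponential kernel. The fluxes are corrected with a weighted estimate for Bogovski\u\i's operator.

\begin{lemma}\label{lem:bog}
Let $O$ be a convex body such that $O\cap B(x,h)$ contains a ball $B$ of radius $ch$. There is a linear map $f\mapsto w$, defined on bounded functions with zero mean on $O$, such that $w$ is continuous, vanishes outside $\inter O$, and satisfies $\Div w=f$. For $a\in[1/2,1]$, the bound $|f(z)|\le e^{-a|z-x|/h}$ implies $|w(z)|\le Che^{-a|z-x|/h}$.
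\end{lemma}

\begin{proof}
Extend $f$ by zero, and let $\eta\le Ch^{-d}$ be a smooth probability density supported in $B$. Bogovski\u\i's formula
\[
w(z)=\int_{S^{d-1}}\omega\int_0^\infty\!\!\int_0^\infty f(z-r\omega)\,\eta(z+r'\omega)\,(r+r')^{d-1}\,\ed r'\,\ed r\,\ed\omega
\]
defines a right inverse of the divergence, bounded from mean-zero $L^p(O)$ to $W_0^{1,p}(O)$ for $1<p<\infty$ \cite[Section III.3]{Galdi}. Put $R=|z-x|$. The condition $z+r'\omega\in B$ confines $\omega$ to a set of measure at most $C(h/(h+R))^{d-1}$. It also gives $|r'-R|\le h$ and $|z-r\omega-x|\ge r+R-2h$. Therefore
\[
|w(z)|\le C(h+R)^{1-d}\int_0^\infty(r+R+h)^{d-1}e^{-a(r+R)/h}\,\ed r\le Che^{-aR/h}.\qedhere
\]
\end{proof}

The lemma applies to each coarse cell, where it gives $\|w\|_\infty\le Ch\|f\|_\infty$. It also applies to $O=\Omega$ and any $x\in\Omega$, with $B=x+(h/D)(B_0-x)$ for a fixed ball $B_0\subset\Omega$.

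\begin{proposition}\label{prop:upper}
For any reconstruction of range $M$ and any probability measures $\mu_0,\mu_1$,
\[
W_h^2(\mu_0,\mu_1)\le W_2^2(\mu_0,\mu_1)+Ch^{2/3}.
\]
If $\mu_0$ is absolutely continuous, the last term can be replaced by $o(h^{2/3})$ along any regular sequence.
\end{proposition}

\begin{proof}
\emph{Step 1: spreading the trajectories.} Fix $\alpha\in(0,1]$. Write $s=\min(t,1-t)$ and $\ell(t)=\min(s,\alpha h^{1/3}s^{2/3})$, so that $|\ell'|\le1$. Let $Y$ be independent of the optimal coupling, with a fixed smooth density compactly supported in $\inter\Omega$. Set
\[
Z_t=X_t+\ell(t)(Y-X_t).
\]
Then $|\dot Z_t|\le2D$ and $\dist(Z_t,\partial\Omega)\ge c\,\ell(t)$. Since $\dot X_t$ is constant and $Z_t-X_t$ vanishes at both ends, the cross term in the energy is zero, and
\begin{equation}\label{eq:energyZ}
\E\int_0^1|\dot Z_t|^2\le W_2^2(\mu_0,\mu_1)+C\int_0^1(\ell'^2+\ell^2)\le W_2^2(\mu_0,\mu_1)+C\alpha^2h^{2/3}.
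\end{equation}
Let $\nu_t=\E\,\delta_{Z_t}$ and $q_t=\E\,\dot Z_t\delta_{Z_t}$. Each is a finite sum of convolutions of a smooth kernel of width $\ell(t)$ with the image under $x\mapsto(1-\ell(t))x$ of a measure bounded by $C\mu_t$. Hence
\[
\theta(t):=\ell(t)\big(\|\nabla\nu_t\|_{L^1}+\|\nabla q_t\|_{L^1}\big)\le C .
\]
If $\mu_0$ is absolutely continuous, these measures have densities, which do not depend on $h$ up to bounded factors. Approximating them in $L^1$ by smooth functions, we see that $\theta(t)\to0$ for a.e.\ $t$ as $h\to0$.

\emph{Step 2: smoothing at the scale of the mesh.} Let $\kappa(z)=c_dh^{-d}e^{-|z|/h}$ have integral one, and put $\varrho=\kappa*\nu_t$, $j=\kappa*q_t$. Then $\partial_t\varrho+\Div j=0$ on $\R^d$ and $|j|\le2D\varrho$. Define
\[
\beta(x)=e^{-\dist(x,\partial\Omega)/2h},\qquad\hat\kappa_x(z)=\kappa(z-x)\min\big(1,\beta(x)e^{|z-x|/2h}\big),
\]
\[
\omega=\min\big(\varrho,\ h\,\kappa*(|\nabla\nu_t|+|\nabla q_t|)\big)+\E\,\hat\kappa_{Z_t}.
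\]
The function $\omega$ will bound all the errors. It satisfies
\begin{equation}\label{eq:omega}
h\big(|\nabla\varrho|+|\nabla j|+|\partial_t\varrho|\big)\le C\omega,\qquad\omega\le2\varrho,\qquad\omega(t,z)\le e^{|z-z'|/h}\omega(t,z').
\end{equation}
Moreover $\int\omega\,\ed z\le C\min(1,h\tilde\theta/\ell)$, where $\tilde\theta=\theta+(\ell/h)e^{-c\ell/h}$. Thus
\begin{equation}\label{eq:intomega}
\int_0^1\!\!\int\omega\le Ch\log\frac1h+\frac{Ch^{2/3}}{\alpha}\int_0^1\tilde\theta(t)\,s^{-2/3}\,\ed t .
\end{equation}

\emph{Step 3: restoring the constraints.} For $x\in\Omega$, let $I(x)=\int_\Omega\kappa(z-x)\,\ed z\in[c,1]$, and let $k_x=\kappa(\cdot-x)/I(x)$ on $\Omega$. We have $h|\nabla I|\le1-I\le C\beta$. Let $\gamma(z)=\min(1,\dist(z,\partial\Omega)/h)$. For $p\in\R^d$, consider
\[
f=p\cdot\nabla_xk_x+\Div\big(\gamma\,\kappa(\cdot-x)\,p\big)=\Big(\frac1I-\gamma\Big)p\cdot\nabla_x\kappa(\cdot-x)+\kappa(\cdot-x)\,p\cdot\Big(\nabla\gamma-\frac{\nabla I}{I^2}\Big).
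\]
This function has zero mean on $\Omega$. We have $\beta(x)\kappa(\cdot-x)\le\hat\kappa_x$ everywhere, and $\kappa(\cdot-x)\le C\hat\kappa_x$ where $\gamma<1$. Hence $|f|\le C|p|\hat\kappa_x/h$. Lemma \ref{lem:bog}, used with $a=1$ and with $a=1/2$, gives $f=\Div w$ with $|w|\le C|p|\hat\kappa_x$. The field $J_{x,p}=\gamma\kappa(\cdot-x)p-w$ vanishes on $\partial\Omega$, and
\[
p\cdot\nabla_xk_x+\Div J_{x,p}=0,\qquad|J_{x,p}-\kappa(\cdot-x)p|\le C|p|\hat\kappa_x .
\]

Take $(x,p)=(Z_t,\dot Z_t)$ and average. The probability density $\hat\rho=\E\,k_{Z_t}$ solves the continuity equation in $\Omega$ with a flux equal to $j+O(\omega)$. It satisfies $\hat\rho\ge\varrho$, and $h|\partial_t\hat\rho|\le C\omega$ by \eqref{eq:omega} and the bounds on $I$. We now apply lemma \ref{lem:bog} to $\partial_t\hat\rho-\Pi'\partial_t\hat\rho$ on each coarse cell. This yields a field $J$, continuous in space and zero on $\partial\Omega$, such that
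\[
\partial_t\Pi'\hat\rho+\Div J=0,\qquad|J-j|\le C\omega .
\]

\emph{Step 4: the action.} Let $(\rho,F)$ be the samples of $(\Pi'\hat\rho,J)$. Then $\Rc_\sigma\bar\rho^k\ge R$, where $R$ is the infimum of $\varrho$ over $I_k\times\{\dist(\cdot,\sigma)\le(M+1)h\}$. Let $\tilde\omega$ be the sum of $\omega$ and of its time average over $I_k$. We apply \eqref{eq:omega} first in space and then in time. On $I_k\times\sigma$ this gives $R\ge c\varrho$ and $\varrho-R\le C\tilde\omega$, and so
\[
\frac{(J\cdot n_\sigma)^2}R\le\frac{(j\cdot n_\sigma)^2}\varrho+C\tilde\omega .
\]
We use Jensen's inequality on $I_k\times\sigma$, then \eqref{eq:mass} for $\tilde\omega$, and \eqref{eq:average} for $A=j\otimes j/\varrho$, which satisfies $h|\nabla A|\le C\omega$. Since $\int|j|^2/\varrho\le\E|\dot Z_t|^2$, we obtain
\begin{equation}\label{eq:middle}
2\Bc_h(\rho,F)\le\E\int_0^1|\dot Z_t|^2+Ch+C\int_0^1\!\!\int\omega .
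\end{equation}

\emph{Step 5: the endpoints.} It remains to join $\Pi'\mu_0$ to $\Pi'\hat\rho(0)$. By regularity, $|\Pi'\delta_x-\Pi'k_x|\le C\kappa(\cdot-x)$. Lemma \ref{lem:bog}, integrated against $\mu_0$, gives
\[
\Pi'\mu_0-\Pi'\hat\rho(0)=\Div G,\qquad|G|\le Ch\,\kappa*\mu_0 .
\]
Let $n=\lceil h/\tau\rceil$ and $b_k=(k/n)^2$. For $k\le n$, take the density $(1-b_k)\Pi'\mu_0+b_k\Pi'\hat\rho(0)$, and as flux the face means of $(b_k-b_{k-1})G\cdot n_\sigma/\tau$. The reconstruction on $\sigma$ is at least $c\,b_k\sup_\sigma\kappa*\mu_0$. By \eqref{eq:mass}, these $n$ steps cost at most
\[
Ch^2\sum_{k=1}^n\frac{(b_k-b_{k-1})^2}{\tau b_k}\le\frac{Ch^2}{n\tau}\le Ch .
\]
We proceed likewise at the final time, and carry out step 4 with the remaining $N+1-2n$ time steps. Rescaling time multiplies \eqref{eq:middle} by $(1-2n\tau)^{-1}\le1+Ch$.

The choice $\alpha=1$ in \eqref{eq:energyZ} and \eqref{eq:intomega} proves the first assertion. If $\mu_0$ is absolutely continuous, the integral on the right of \eqref{eq:intomega} tends to zero by dominated convergence. Then $\limsup h^{-2/3}(W_h^2-W_2^2)\le C\alpha^2$ for every $\alpha$.
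\end{proof}

\subsection{Lower bound on the action}

We first recall the classical regularity of the Hopf--Lax solution.

\begin{lemma}\label{lem:potential}
There is a Lipschitz function $\phi$ on $[0,1]\times\R^d$ with $|\nabla\phi|\le D$ and
\[
\partial_t\phi+\tfrac12|\nabla\phi|^2=0\quad(0<t<1),\qquad\int\phi(1)\,\ed\mu_1-\int\phi(0)\,\ed\mu_0=\tfrac12W_2^2(\mu_0,\mu_1).
\]
The local Lipschitz constant of $\nabla\phi$ in $(t,x)$ is at most $C/\min(t,1-t)$. The function $u=|x|^2/2+\phi(0)$ is convex, and optimal couplings are concentrated on $\partial u$. For $0<t<1$, each $z$ can be written uniquely as $(1-t)x+ty$ with $y\in\partial u(x)$, and then $\nabla\phi(t,z)=y-x$.
\end{lemma}

\begin{proof}
Let $(f_0,f_1)$ be an optimal Kantorovich pair on $\Omega$, with $f_1(y)-f_0(x)\le|x-y|^2/2$. Let $H(z)\le|z|^2/2$ be a $D$-Lipschitz function with equality for $|z|\le D$. Replace $f_1$ by $\inf_{x\in\Omega}(f_0(x)+H(\cdot-x))$, which is $D$-Lipschitz on $\R^d$ and not smaller on $\Omega$. Set
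\[
\phi(0,x)=\sup_{y\in\R^d}\Big(f_1(y)-\frac{|x-y|^2}2\Big),\qquad\phi(t,z)=\inf_{x\in\R^d}\Big(\phi(0,x)+\frac{|z-x|^2}{2t}\Big).
\]
Then $\phi(0)\le f_0$ and $\phi(1)\ge f_1$ on $\Omega$, so $\phi$ is optimal. Complementary slackness gives the assertion on couplings. For $t<1$ the last minimization is strictly convex, and its optimality condition is the stated representation. The monotonicity of $\partial u$ gives
\begin{equation}\label{eq:monotone}
|z-z'|^2\ge(1-t)^2|x-x'|^2+t^2|y-y'|^2 ,
\end{equation}
hence the Lipschitz bound in space. The bound in time follows because $\nabla\phi$ is constant along the segments $t\mapsto(1-t)x+ty$.
\end{proof}

The next lemma is the reason why the minimal reconstruction needs no isotropy. By \eqref{eq:average}, oscillations of the density can save an amount of order $h|\nabla\rho|$, while taking the minimum costs an amount of order $Mh|\nabla\rho|$.

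Given a discrete density $\rho$, we put $r=Mh/2$ and, in case (B),
\[
\underline\rho(x)=\operatorname*{ess\,inf}_{B(x,r)\cap\Omega}\rho,\qquad e=e[\rho]=\rho-\underline\rho\ge0 .
\]
In case (A) we put $e=0$. For Lipschitz vector fields $a,b$ we write $\|b\|_{\Lip}=\|b\|_\infty+\Lip b$ and
\[
Q_\rho(a,b)=\sum_{\sigma\in\Sigma}\Rc_\sigma\rho\ d_\sigma\int_\sigma(a\cdot n_\sigma)(b\cdot n_\sigma).
\]

\begin{lemma}\label{lem:Q}
There is $M_0\geq 2$, depending only on $\Omega$, such that in cases \textup{(A)} and \textup{(B)}
\begin{equation}\label{eq:Q1}
Q_\rho(b,b)\le\int_\Omega\rho|b|^2-c\int_\Omega e|b|^2+Ch\|b\|_\infty\|b\|_{\Lip}.
\end{equation}
In case \textup{(B)} we also have
\begin{equation}\label{eq:Q2}
\Big|Q_\rho(a,b)-\int_\Omega\rho\,a\cdot b\Big|\le C\|a\|_\infty\int_\Omega e|b|+Ch\big(\|a\|_\infty\|b\|_{\Lip}+\|a\|_{\Lip}\|b\|_\infty\big).
\end{equation}
\end{lemma}

\begin{proof}
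In case (A), bound $\Rc$ by $\Lc$, freeze $b$ on each coarse cell, and use $S_{K'}=m_{K'}\Id$.

Consider case (B). Until $M_0$ is chosen, the constants depend only on $\Omega$. Let $x,y$ be interior to coarse cells, with $|x-y|<r$. Then $\underline\rho(y)\le\rho(x)$ and $\underline\rho(x)\le\rho(y)$, so
\begin{equation}\label{eq:osc}
\max\big(|\rho(x)-\rho(y)|,\ |\underline\rho(x)-\underline\rho(y)|\big)\le e(x)+e(y).
\end{equation}
Let $\eta_r$ be a standard radial mollifier supported in $B(0,r/2)$, and set
\[
f(x)=\frac{\int_\Omega\eta_r(x-y)\underline\rho(y)\,\ed y}{\int_\Omega\eta_r(x-y)\,\ed y},\qquad x\in\Omega .
\]
The denominator lies in $[c,1]$. By construction, $0\le f\le\rho_{K'}$ on $K'$, and $f\ge\Mc_\sigma\rho$ on $\sigma$. Subtracting from $\underline\rho$ its mean over $B(x,r/2)\cap\Omega$ and using \eqref{eq:osc}, we find
\begin{equation}\label{eq:gradf}
r|\nabla f(x)|\le Cr^{-d}\int_{B(x,r/2)\cap\Omega}e .
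\end{equation}

Let $w\ge0$ be Lipschitz. The quantity $\int(\rho-f)w$ lies between one and $C$ times
\[
\iint_{\Omega\times\Omega}\eta_r(x-y)\big(\rho(x)-\underline\rho(y)\big)w(x)\,\ed x\,\ed y ,
\]
whose integrand is nonnegative. Replacing $\underline\rho(y)w(x)$ by $\underline\rho(y)w(y)$ changes this integral by at most $r\Lip w$. By symmetry, the result is $\iint\eta_r(x-y)e(x)w(x)$. Hence
\begin{equation}\label{eq:gain}
c\int ew-r\Lip w\le\int(\rho-f)w\le C\Big(\int ew+r\Lip w\Big).
\end{equation}

We now bound $\Mc_\sigma\rho$ by $f$ and apply \eqref{eq:average} to $A=f\,b\otimes b$. By \eqref{eq:gradf} and \eqref{eq:gain} with $w=|b|^2$,
\[
\begin{aligned}
Q_\rho(b,b)&\le\int f|b|^2+Ch\int|\nabla f||b|^2+Ch\|b\|_\infty\|b\|_{\Lip}\\
&\le\int\rho|b|^2-\Big(c-\frac CM\Big)\int e|b|^2+Cr\|b\|_\infty\|b\|_{\Lip}.
\end{aligned}
\]
We choose $M_0\ge2$ with $C/M_0\le c/2$. This proves \eqref{eq:Q1}.

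For \eqref{eq:Q2}, let $x\in\sigma$. The cell which realizes $\Mc_\sigma\rho$ contains a point $y$ with $|x-y|\le3r$, and $f(y)\le\Mc_\sigma\rho$. By \eqref{eq:gradf},
\[
0\le f(x)-\Mc_\sigma\rho\le Cr^{-d}\int_{B(x,4r)\cap\Omega}e .
\]
By \eqref{eq:mass}, we may therefore replace $\Mc_\sigma\rho$ by $f$ in $Q_\rho(a,b)$, with an error bounded by the right-hand side of \eqref{eq:Q2}. We then apply \eqref{eq:average} to $A=f\,a\otimes b$, using \eqref{eq:gradf}. Finally, we replace $f$ by $\rho$ using \eqref{eq:gain} with $w=|b|$.
\end{proof}

We test the discrete problem with
\[
\psi(t,x)=(1-2h)\,\phi\big(h+(1-2h)t,x\big),
\]
which solves the same Hamilton--Jacobi equation. Let $\Lambda(t)=1/(h+\min(t,1-t))$, so that $\int_0^1\Lambda\le C\log(1/h)$. The local Lipschitz constant of $\nabla\psi$ is at most $C\Lambda$, and $|\nabla\psi-\nabla\phi|\le Ch\Lambda$. For a solution of \eqref{eq:cont} with finite action, we define
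\[
\Ec_h=\int_0^1\sum_\sigma m_\sigma d_\sigma\frac{(F_\sigma-\Rc_\sigma\bar\rho\,\nabla_\sigma\psi)^2}{\Rc_\sigma\bar\rho}\,\ed t+\int_0^1\!\!\int_\Omega e[\bar\rho]\,|\nabla\psi|^2 .
\]
The first term is a modulated energy, as in \cite{NT}. The second one controls the oscillations of the density.

\begin{proposition}\label{prop:lower}
In cases \textup{(A)} and \textup{(B)}, every solution of \eqref{eq:cont} with finite action satisfies
\[
2\Bc_h(\rho,F)\ge W_2^2(\mu_0,\mu_1)+c\,\Ec_h-Ch\log(1/h).
\]
\end{proposition}

\begin{proof}
Take $\chi=\psi$ and $s=1$ in \eqref{eq:weak}. The left-hand side is $W_2^2(\mu_0,\mu_1)/2+O(h)$. The difference $\rho-\bar\rho$ is bounded in $L^1(\Omega)$ and has zero mean on each $I_k$. Since $\tau\le Ch$, it follows that
\[
\int_0^1\langle\rho,\partial_t\psi\rangle\,\ed t=-\frac12\int_0^1\!\!\int_\Omega\bar\rho\,|\nabla\psi|^2+O\big(h\log(1/h)\big).
\]
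In the flux term we write, with $R=\Rc_\sigma\bar\rho$,
\[
2F_\sigma\nabla_\sigma\psi=\frac{F_\sigma^2}R-\frac{(F_\sigma-R\nabla_\sigma\psi)^2}R+R(\nabla_\sigma\psi)^2 .
\]
On $\sigma$ we have $\nabla_\sigma\psi=\nabla\psi\cdot n_\sigma+O(h\Lambda)$. By \eqref{eq:totalR},
\[
\sum_\sigma m_\sigma d_\sigma\,\Rc_\sigma\bar\rho\,(\nabla_\sigma\psi)^2\le Q_{\bar\rho}(\nabla\psi,\nabla\psi)+Ch\Lambda .
\]
We conclude by \eqref{eq:Q1}, since the terms $\int\bar\rho|\nabla\psi|^2$ cancel.
\end{proof}

\subsection{Convergence of the action and of the density}

Propositions \ref{prop:upper} and \ref{prop:lower} together give the first convergence result. Case (A) includes all the pairs of theorem \ref{th:general} with a $\zeta$-regular coarse mesh. Case (B) includes all the $\zeta$-regular Voronoi meshes with sites in $\Omega$, taking $\Tc=\Tc'$.

\begin{theorem}[Convergence of the action]\label{th:action}
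Consider a $\zeta$-regular discretization in case \textup{(A)} or \textup{(B)}, with $h$ small enough. For all probability measures $\mu_0,\mu_1$ on $\Omega$,
\[
-Ch\log(1/h)\le W_h^2(\mu_0,\mu_1)-W_2^2(\mu_0,\mu_1)\le Ch^{2/3},
\]
where $C$ depends only on $\Omega$, $\zeta$ and $M$.
\end{theorem}

For the density we use the refined bound $o(h^{2/3})$. It excludes oscillations of wavelength larger than $h^{1/3}$ through the continuity equation, and shorter ones through the term $e[\bar\rho]$.

\begin{theorem}[Convergence of the density]\label{th:density}
Consider a regular sequence in case \textup{(B)}, with $M$ fixed. Let $\mu_0$ be absolutely continuous, let $\mu_1$ be arbitrary, and let $(\rho,F)$ be any minimizers of \eqref{eq:problem}. Then $\bar\rho$ converges to the density of $\mu_t$ in $L^1_{loc}(U)$, where
\[
U=\{(t,x)\in(0,1)\times\inter\Omega:\nabla\phi(t,x)\ne0\}.
\]
If $T(x)\ne x$ for $\mu_0$-a.e.\ $x$, the convergence holds in $L^1((0,1)\times\Omega)$.
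\end{theorem}

\begin{proof}
Put $\ell=h^{1/3}$ and $T_t(x)=(1-t)x+tT(x)$, where $T=\nabla u$. Propositions \ref{prop:upper} and \ref{prop:lower} give
\begin{equation}\label{eq:small}
\Ec_h=o(\ell^2).
\end{equation}

\emph{Step 1: a transported test function.} For $\lambda>0$, let $G$ be the set of $x\in\Omega$ at which $u$ is differentiable and
\[
|y'-T(x)|\le\lambda|x'-x|\qquad\text{for all }x'\in\R^d,\ y'\in\partial u(x').
\]
By Alexandrov's theorem, the subdifferential of a convex function is differentiable almost everywhere \cite[Theorem 14.25]{Vil}. Since also $|y'-x'|\le D$, we have $\mu_0(G)\to1$ as $\lambda\to\infty$. Fix $\lambda$ and $t_1<1$; the constants may now depend on them. By \eqref{eq:monotone}, with $L=(\lambda+1)/(1-t_1)$,
\begin{equation}\label{eq:pointlip}
|\nabla\phi(t,z)-\nabla\phi(t,T_t(x))|\le L|z-T_t(x)|\qquad(x\in G,\ z\in\R^d,\ 0<t\le t_1).
\end{equation}

Let $s\le t_1$, and let $\chi_*:\R^d\to[0,1]$ be $1/\ell$-Lipschitz. For $0\le t\le s$ we define
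\[
\chi(t,z)=\sup_{x\in G}\Big(\chi_*(T_s(x))-\ell^{-1}e^{L(s-t)}|z-T_t(x)|\Big)_+ .
\]
This function is $C/\ell$-Lipschitz. It satisfies $\chi(s)\le\chi_*$, and $\chi(0)\ge\chi_*\circ T_s$ on $G$. By \eqref{eq:pointlip} it is nondecreasing along the integral curves of $\nabla\phi$, so $\partial_t\chi+\nabla\phi\cdot\nabla\chi\ge0$ almost everywhere.

Let $\tilde\chi$ be the spatial mollification of $\chi$ at scale $h^{1/2}$. Its first derivatives are bounded by $C/\ell$. Since $h^{1/2}/\ell=h^{1/6}$, the bounds on $\nabla\psi$ give
\begin{equation}\label{eq:chi}
|\tilde\chi-\chi|+h|\nabla^2\tilde\chi|+h|\nabla\partial_t\tilde\chi|\le Ch^{1/6},\qquad\partial_t\tilde\chi+\nabla\psi\cdot\nabla\tilde\chi\ge-Ch^{1/6}\Lambda .
\end{equation}

\emph{Step 2: scales larger than $\ell$.} We insert $\tilde\chi$ in \eqref{eq:weak}. By \eqref{eq:cont},
\[
|\langle\rho-\bar\rho,\partial_t\tilde\chi\rangle|\le\tau\|\nabla\partial_t\tilde\chi\|_\infty\sum_\sigma m_\sigma d_\sigma|F_\sigma| .
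\]
The time integral of the last sum is bounded, by Cauchy--Schwarz and \eqref{eq:totalR}. So the first term on the right of \eqref{eq:weak} contributes $\int_0^s\!\int\bar\rho\,\partial_t\tilde\chi+O(h^{1/6})$.

In the second term we make three replacements.
\begin{itemize}
\item Replacing $F_\sigma$ by $\Rc_\sigma\bar\rho\,\nabla_\sigma\psi$ costs $C\Ec_h^{1/2}/\ell$, by Cauchy--Schwarz and \eqref{eq:totalR}.
\item Replacing the resulting sum by $Q_{\bar\rho}(\nabla\tilde\chi,\nabla\psi)$ costs $Ch^{1/6}$, by \eqref{eq:chi}.
\item Replacing this by $\int\bar\rho\,\nabla\tilde\chi\cdot\nabla\psi$ costs $C\Ec_h^{1/2}/\ell+Ch^{1/6}$. Here we use \eqref{eq:Q2} and $\iint e|\nabla\psi|\le\Ec_h^{1/2}$, which holds because $\int e\le1$.
\end{itemize}
Together with \eqref{eq:chi} and the values of $\chi$ at times $0$ and $s$, this gives
\[
\int\chi_*\,\rho(s)\ge\int\chi_*\,\ed\mu_s-\mu_0(\Omega\setminus G)-C\Big(h^{1/6}\log\frac1h+\frac{\Ec_h^{1/2}}\ell\Big).
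\]
The same holds for $1-\chi_*$. We let $h\to0$, using \eqref{eq:small}, and then $\lambda\to\infty$. It follows that $\int\chi_*\,\ed(\rho(s)-\mu_s)\to0$, uniformly in $\chi_*$ and in $s\le t_1$.

For each $t$ we have $\bar\rho(t)=\rho(s)$ for some $s$ with $|s-t|\le\tau$, and $|\int\chi_*\,\ed(\mu_s-\mu_t)|\le D\tau/\ell\to0$. Let $\eta_\ell$ be any smooth mollifier at scale $\ell$. Its convolution with a function bounded by one is $C/\ell$-Lipschitz. By duality,
\begin{equation}\label{eq:large}
\|\eta_\ell*(\bar\rho(t)-\mu_t)\|_{L^1(\R^d)}\to0\qquad\text{for a.e. }t\in(0,1) .
\end{equation}

\emph{Step 3: scales smaller than $\ell$.} The set $U$ is open. Let $V\subset U$ be compact. For small $h$, the function $|\nabla\psi|$ is bounded below on a fixed neighborhood $V'$ of $V$. A translation by $|z|\le\ell$ can be split into at most $C\ell/h$ translations shorter than $r$. By \eqref{eq:osc} and \eqref{eq:small},
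\begin{equation}\label{eq:short}
\|\bar\rho-\eta_\ell*\bar\rho\|_{L^1(V)}\le C\frac\ell h\iint_{V'}e[\bar\rho]\le C_V\frac{\Ec_h}{\ell^2}\to0 .
\end{equation}

Since $\eta_\ell*\mu_t\to\mu_t$ in $L^1$, the convergence in $L^1(V)$ follows from \eqref{eq:large}, \eqref{eq:short} and dominated convergence. Finally, $\nabla\phi(t,T_t(x))=T(x)-x$. If this is nonzero $\mu_0$-a.e., then $U$ has full measure for $\mu_t\,\ed t$. All the densities have the same mass, so the convergence is global.
\end{proof}

\begin{remark}
In case \textup{(B)} the exponent $2/3$ is optimal. Let $\mu_0$ and $\mu_1$ be Dirac masses at distinct interior points, so that $\phi$ can be taken affine and $G=\Omega$ for $\lambda\geq1$. Suppose that $W_h^2-W_2^2\le o(h^{2/3})$ along a subsequence. Then \eqref{eq:small} holds, and the proof above gives $\bar\rho-\eta_\ell*\mu_t\to0$ in $L^1_{loc}(U)$ for every mollifier $\eta$. Two different mollifiers give a contradiction.
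\end{remark}

\begin{remark}
Suppose that there is an optimal potential $\phi\in C^{1,1}([0,1]\times\Omega)$, and that the densities of $\mu_t$ are bounded in $C^{0,1}(\Omega)$. We can then take $\ell=0$ in proposition \ref{prop:upper}: the functions $\nu_t$ and $q_t$ are bounded in $BV(\R^d)$ and $\E\,\beta(X_t)\le Ch$, so $\int\omega\le Ch$. We can also take $\psi=\phi$ in proposition \ref{prop:lower}. The error on the action is then $O(h)$ in cases \textup{(A)} and \textup{(B)}. This extends the estimate of \cite{NT} to both families of schemes.
\end{remark}

\section{Failure of convergence}\label{sec:fail}

Consider a regular sequence, with reconstructions of a fixed range $M$. We say that these are \emph{uniformly differentiable} if there are linear forms $\lambda_\sigma$ such that
\[
\Rc_\sigma(1+u)=1+\lambda_\sigma(u)+o(\|u\|_\infty),
\]
uniformly in $\sigma$ and along the sequence. Each $\lambda_\sigma$ is then a convex combination of the values in the stencil. The linear and the harmonic means have this property, with $\lambda_\sigma=\Lc_\sigma$.

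We call the scheme \emph{inconsistent} if $\liminf W_h(\mu_0,\mu_1)<W_2(\mu_0,\mu_1)$ for some smooth positive densities $\mu_0,\mu_1$. The mechanism of the next lemma is that of \cite[Theorem 1.7]{GKM}. We need it for nested meshes and wide stencils.

\begin{lemma}\label{lem:fail}
Let the reconstructions be uniformly differentiable, and let $p$ be a unit vector. Let $u_h$ be uniformly bounded functions, constant on coarse cells and supported in a fixed compact subset of $\inter\Omega$. Suppose that $u_h$ converges weakly to zero, and that
\[
\Gamma_p(u_h):=\sum_{\sigma\in\Sigma}m_\sigma d_\sigma(p\cdot n_\sigma)^2\lambda_\sigma(u_h)
\]
does not tend to zero. Then the scheme is inconsistent.
\end{lemma}

\begin{proof}
Up to a subsequence and a change of sign, $\Gamma_p(u_h)\ge c>0$. After a uniformly small correction, $u_h$ has zero mean. Bogovski\u\i's operator on $\Omega$, for a fixed ball, is compact from $L^{2d}$ to $C^0$. Hence $u_h=\Div w_h$, with $w_h=0$ on $\partial\Omega$ and $\|w_h\|_\infty\to0$.

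Take $\phi_0\in C_c^\infty(\inter\Omega)$ equal to $p\cdot x$ near the compact set. Let $\mu_0$ have the constant density $\rho_*=1/|\Omega|$, and let $\mu_1$ be its image under $x+s\nabla\phi_0(x)$. For small $s>0$ this map is optimal, and the geodesic is smooth and positive. Near the compact set, its density is $\rho_*$ and its momentum is $s\rho_*p$ at all times.

Apply $\Pi'$ to the geodesic, and correct the momentum by $O(h)$ on each coarse cell with lemma \ref{lem:bog}. By \eqref{eq:average}, the samples have action $W_2^2(\mu_0,\mu_1)/2+o(1)$. Now add $\varepsilon\rho_*t(1-t)u_h$ to the density and $-\varepsilon\rho_*(1-2t)w_h$ to the momentum. The change in momentum modifies the action by $o(1)$. For the change in density we expand $1/\Rc_\sigma$ at the constant $\rho_*$, and use $\int_0^1t(1-t)\,\ed t=1/6$. We obtain
\[
W_h^2(\mu_0,\mu_1)\le W_2^2(\mu_0,\mu_1)-\frac{\varepsilon s^2\rho_*}6\Gamma_p(u_h)+o(\varepsilon)+o_{h\to0}(1),
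\]
where the term $o(\varepsilon)$ is uniform in $h$. It remains to fix $\varepsilon$ small.
\end{proof}

\begin{lemma}\label{lem:regular}
Let $d\ge3$, and let $K$ be a simplex whose circumcenter is interior and is chosen as $x_K$. If the single-mesh tensor satisfies $S_K=m_K\Id$, then $K$ is equilateral.
\end{lemma}

\begin{proof}
Let $v_i$ be the vertices, $\lambda_i$ the barycentric coordinates, and $b_i=\lambda_i(x_K)$. For the face opposite to $v_i$ we have $m_\sigma d_{K,\sigma}=d\,m_Kb_i$. So the hypothesis reads
\[
\sum_i\omega_i\nabla\lambda_i\otimes\nabla\lambda_i=\Id,\qquad\omega_i=d\,b_i/|\nabla\lambda_i|^2 .
\]
Evaluating this quadratic form gives $|x_K-v_i|^2=\sum_j\omega_jb_j^2+\omega_i(1-2b_i)$. Hence $\omega_i(1-2b_i)$ is independent of $i$.

Applying the matrix identity to $v_i-v_j$ shows that the point $y=v_i-\omega_i\nabla\lambda_i$ is independent of $i$. For $i\ne j$, we compute $\lambda_j(y)$ from the two expressions of $y$ and find
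\[
\omega_j(1-d\,b_j)=-\omega_i\omega_j\nabla\lambda_i\cdot\nabla\lambda_j .
\]
By symmetry, $\omega_i(1-d\,b_i)$ is also independent of $i$. Since $d\ne2$, all the $\omega_i$ are equal, and so are the squared lengths $|v_i-v_j|^2=\omega_i+\omega_j$.
\end{proof}

\begin{theorem}[Circumcentric simplicial meshes]\label{th:simplices}
Consider a regular sequence with conforming simplicial coarse meshes, and let $\Rc=\Lc$ or $\Rc=\Hc$. The scheme is inconsistent in each of the following cases:
\begin{enumerate}
\item $d\ge3$, $\Tc=\Tc'$, and each center is the circumcenter of its cell and is interior to it;
\item $d=3$, $\Tc'$ is well-centered and circumcentric, and $\Tc$ is the refinement of section \ref{ssec:well} for the trapezoidal rule.
\end{enumerate}
\end{theorem}

\begin{proof}
The dihedral angle of an equilateral simplex is $\arccos(1/d)\in(\pi/3,\pi/2)$. It differs from $2\pi/5$, whose cosine is irrational. So no integer multiple of it equals $2\pi$. The rescaled $\zeta$-regular simplices form a compact set. By lemma \ref{lem:regular}, every interior ridge therefore belongs to a cell with $|S_{K'}/m_{K'}-\Id|\ge c$. In case (2) we have also used \eqref{eq:third}.

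Fix a ball $B$ compactly contained in $\inter\Omega$. Every ball of radius $3h$ in $B$ contains one of these cells, so they fill a fixed fraction of $B$. A symmetric matrix is determined by the values of its quadratic form on finitely many unit vectors. Hence, for some $p$ and along a subsequence, the piecewise constant function
\[
a_h=p\cdot S_{K'}p/m_{K'}-1
\]
satisfies $\int_B|a_h|\ge c$. It is bounded, and it converges weakly to zero in $B$ by \eqref{eq:average}.

Along a further subsequence, $\operatorname{sign}a_h$ converges weakly in $B$ to a function $\varsigma$. Let $u_h=\operatorname{sign}a_h-\Pi'\varsigma$ on the cells contained in $B$, and $u_h=0$ elsewhere. Then $u_h$ converges weakly to zero, and
\[
\Gamma_p(u_h)=\int u_h(1+a_h)=\int_B|a_h|+o(1).
\]
Lemma \ref{lem:fail} applies.
\end{proof}

For example, the tetrahedron with vertices $(-\frac12,\pm1,0)$ and $(\frac12,0,\pm1)$ is well-centered and is the cell of the body-centered cubic mesh. Its single-mesh tensor is $S_K=m_K\operatorname{diag}(\frac32,\frac34,\frac34)$.

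The last result shows that the lack of smoothness of the minimal reconstruction cannot be avoided.

\begin{theorem}[Differentiable reconstructions]\label{th:nogo}
For every $d\ge2$ there is a regular sequence on $[0,1]^d$, with $\Tc=\Tc'$, on which every choice of uniformly differentiable reconstructions, of any fixed range, gives an inconsistent scheme.
\end{theorem}

\begin{proof}
Let $w:\mathbb Z^2\to\R$ have increments at most $1/200$ between neighboring points. Consider the power diagram whose cell $K_z$ is the set where $|x-z|^2/2+w(z)$ is minimal among all $z\in\mathbb Z^2$. This cell contains the disk $B(z,0.49)$ and is contained in $B(z,1)$.

The cells are the subdifferentials, at the lattice points, of the convex envelope of the values $|z|^2/2+w(z)$. This envelope is obtained by cutting each unit square along a diagonal which makes the affine interpolation convex on that square. Indeed, the jumps of the slope across the sides of the squares are at least $0.99$. Hence the faces of the diagram are normal to the axes, except for one face for each unit square on which the mixed difference $\delta$ of $w$ is nonzero. This face has $m_\sigma d_\sigma=2|\delta|$. Its normal is $p_+=(e_1+e_2)/\sqrt2$ if $\delta<0$, and $p_-=(e_1-e_2)/\sqrt2$ if $\delta>0$.

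Fix disjoint disks $D_1,D_2,\dots$ in $(1/4,3/4)^2$. Given $n$, we rescale by $x\mapsto(x+(\frac12,\frac12))/n$. A \emph{block of size $k$} is a square $z_0+[-k,k]^2$, with $z_0\in2k\mathbb Z^2$, whose image lies in $D_k$. On each such block we set
\[
w\big(z_0+(i,j)\big)=\frac{(k-|i|)(k-|j|)}{200k},
\]
and we take $w=0$ outside the blocks. The mixed difference is $-1/(200k)$ on two quadrants of the block and $1/(200k)$ on the other two. The rescaled diagram is a mesh of the unit square. For $d>2$ we take its product with the uniform grid of step $1/n$. With $\tau=1/n$, this defines a regular sequence.

Let $M$ be given, and fix $k$ much larger than $M$. In each block of size $k$, let $A_\pm$ be the union of the cells whose sites lie within $k/4$ of the center of one quadrant with diagonal normal $p_\pm$. Let $u_h$ equal $1$ on $A_+$, $-|A_+|/|A_-|$ on $A_-$, and zero elsewhere. If $d>2$, we restrict $u_h$ to the cells whose remaining coordinates lie in $[1/4,3/4]$. These functions are bounded and converge weakly to zero.

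In the difference $\Gamma_{p_+}(u_h)-\Gamma_{p_-}(u_h)$ the faces normal to the axes cancel, and we are left with
\[
\sum_{n_\sigma\parallel p_+}m_\sigma d_\sigma\lambda_\sigma(u_h)-\sum_{n_\sigma\parallel p_-}m_\sigma d_\sigma\lambda_\sigma(u_h).
\]
By the choice of $k$, the stencil of a face with normal $p_\pm$ does not meet any set $A_\mp$. So every face makes a nonnegative contribution. At least $c_kn^d$ faces with normal $p_+$ have their whole stencil in $\{u_h=1\}$, and each of them contributes $n^{-d}/(100k)$. The difference is therefore bounded below, and lemma \ref{lem:fail} applies to $p_+$ or to $p_-$.
\end{proof}

\section{Perspectives}

Nested meshes were introduced to improve stability. We have seen that they also make the two-point scheme consistent on general coarse meshes, and that the minimal reconstruction does the same on a prescribed orthogonal mesh. Three questions are left open.

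\begin{enumerate}
\item The refinement of theorem \ref{th:general} has a large ratio, its fine cells may be badly shaped, and they need not contain their centers. This does not affect convergence, but it matters for the linear algebra. It would be useful to have a construction as economical as that of theorem \ref{th:lobatto} for tetrahedral meshes which are not well-centered.
\item Theorem \ref{th:density} says nothing about the mass at rest, and it does not cover the linear and harmonic means. We do not claim that isotropy alone prevents oscillations.
\item The estimates use a quasi-uniform coarse mesh and a time step $O(h)$. The exponent $2/3$ is optimal for the minimal reconstruction, but we do not expect it to be optimal in the isotropic case.
\end{enumerate}

\end{document}
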